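# A Critical Step Size for Tuning Conformal Scores through the Calibration Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal scores are often tuned by differentiating a set-size objective through the calibration threshold. Flexible Prediction Sets (FPS) does this on one fixed sample, so each gradient depends on the single example that attains the quantile. This gradient is inconsistent, and no resampling averages out its error. We show that the success of the resulting deterministic algorithm depends on a critical step size. Take $n$ calibration points, $d$ parameters and step size $n^{-a}$. Under smoothness and nondegeneracy conditions, the iterates follow the population gradient flow over a fixed time interval whenever $a<1-1/(d+1)$. They fail to follow it on any interval when $1-1/(d+1)^2<a<1$. Thus failure begins at steps polynomially larger than the spacing $1/n$ of the scores. Under weaker conditions, which we verify for randomized FPS scores, moderately large steps follow the flow on every bounded interval, while steps below $c/n$ can freeze the algorithm forever. Reusing the sample for the final calibration changes coverage by only $O(n^{-1/2-c})$ in both tracking regimes.

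## 1 Introduction

Conformal prediction turns any score into prediction sets with guaranteed coverage (Vovk et al., 2005). The size of the sets depends on the score, so it is natural to learn the score by minimizing size. FPS (Anonymous) learns an increasing transformation of the class probabilities in the adaptive score of Romano et al. (2020). Its algorithm finds the calibration example that attains the threshold, takes one gradient step with that example frozen, and repeats.

It is not clear why this should work. The objective is an order statistic of $n$ functions. Its gradient changes by a constant amount over distances of order $1/n$, and it does not converge to the population gradient. The FPS paper proves stationarity for small steps by assuming that the loss increases caused by recalibration vanish on average. We find that the algorithm works for a different reason. A sufficiently large step reshuffles the ranks, and the next threshold example then acts as a nearly unbiased stochastic gradient.

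This paper makes three contributions.

- **Tracking with small steps.** One sample supports almost $n^{d/(d+1)}$ steps along the population gradient flow, with no smoothing or noise added during training (Theorem 1).
- **Stalling above the spacing scale.** Rare clusters of $d+1$ examples form permanent traps. They destroy tracking once the exponent of the step size exceeds $1-1/(d+1)^2$ (Theorem 2).
- **Consequences for FPS.** We prove population-level convergence for moderately large steps, failure of stationarity for very small steps, and a coverage bound under data reuse (Theorem 3 and Corollary 1).

## 2 Related work

**Conformal training.** Stutz et al. (2022) differentiate through smoothed minibatch quantiles. The gradient of a population quantile is a conditional expectation (Hong, 2009). The closest result to ours is that of Noorani et al. (2024): at a *fixed* parameter, the gradient of the sample quantile is asymptotically unbiased, but its variance does not vanish. That argument does not apply to parameters computed from the same sample. Shi et al. (2025) prove a learning bound for a bilevel formulation and leave its optimization guarantee open. Zeng et al. (2025) bound the coverage cost of data reuse by uniform convergence, which gives order $n^{-1/2}$ in fixed dimension.

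**Descent on rough objectives.** Order-statistic objectives have many local minima (Krivulin, 2012). Bertsimas and Mazumder (2014) use a subdifferential iteration of the kind studied here to approximate least quantile regression. Kong and Tao (2020) put forward the idea that deterministic descent on a multiscale objective resembles stochastic descent. They identify limits of invariant distributions, assuming that suitable ones exist. We control the trajectory on the landscape generated by the data.

**Techniques.** We use the principle of deferred decisions, the moment method for counts in random graphs, and insertion arguments from percolation. The square-root modulus in Lemma 1 is familiar from Kim and Pollard (1990). The record times in Theorem 2 follow the idea of Pliss (1972).

## 3 Preliminaries

**Split conformal prediction.** Let $Z_1,\dots,Z_n$ be i.i.d., with $Z=(W,U)$ and $U$ uniform on $[0,1]$ and independent of $W$. Fix $\alpha\in(0,1)$ and put $k=\lceil(n+1)(1-\alpha)\rceil$. For a score $E_\theta$, the threshold is the $k$th smallest value of $E_\theta(Z_i)$.

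**The FPS objective.** Let $s_1\ge\dots\ge s_K$ be the predicted probabilities, and let $o$ be the rank of the true label. For $\theta\in\mathbb R^{2M}$, define
$$
f_\theta(s)=\int_0^s\exp\Big(\sum_{l=1}^M(\theta_{2l-1}\sin lt+\theta_{2l}\cos lt)\Big)dt,\qquad
E_\theta(Z)=\sum_{j<o}f_\theta(s_j)+Uf_\theta(s_o).
$$
The surrogate size at threshold $q$ is
$$
\Phi(\theta,q)=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}\sum_{j=1}^K\sigma\Big(q-\sum_{l\le j}f_\theta(s_l(x))\Big).
$$
Here $\sigma$ is a sigmoid with fixed temperature, and $\mathcal D$ is an independent data set that we treat as fixed.

This setup differs from the FPS algorithm in two ways. We fix the constant coefficient in the exponent, which only rescales the scores. We also keep the randomizers $U_i$, drawn once before training, whereas FPS sets them to one while tuning.

## 4 Tuning as descent on an order statistic

Put $\ell(\theta,z)=\Phi(\theta,E_\theta(z))$ and $\ell_i(\theta)=\ell(\theta,Z_i)$. Since $\Phi$ increases in $q$, the training objective $L_n(\theta)$ is the $k$th smallest $\ell_i(\theta)$. Its population counterpart $L(\theta)$ is the $(1-\alpha)$-quantile of $\ell(\theta,Z)$.

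Call the index of rank $k$ the *witness*, breaking ties by $U_i$. If $\iota_t$ is the witness at $\theta_t$, the FPS update is
$$
\theta_{t+1}=\theta_t-\gamma g_t,\qquad g_t=\nabla\ell_{\iota_t}(\theta_t).\tag{1}
$$

We study (1) for a general loss on a closed ball $\Theta\subset\mathbb R^d$, from a fixed interior point $\theta_0$. A step that would leave $\Theta$ is not taken. Gradients are in $\theta$. The assumptions below hold for all $\theta\in\Theta$ with a constant $B\ge2$. The *band* at $\theta$ is $\{y:|y-L(\theta)|\le1/B\}$.

**Assumption 1 (Regularity).** We have $\|\nabla\ell\|\le B$ and $1/B\le\partial_u\ell\le B$. Both $\nabla\ell$ and $\nabla L$ are $B$-Lipschitz in $\theta$. For $y$ in the band,
$$
\mathbb P(\ell\in dy,\ 1/B\le U\le1-1/B)\ge dy/B,\qquad
\|\mathbb E[\nabla\ell\mid\ell=y]-\nabla L\|\le B|y-L|.
$$

**Assumption 2 (Reshuffling).** There is $\beta\in(0,1]$ such that, for intervals $I$ in the band at $\theta$, intervals $I'$, unit vectors $v$ and $\theta'\ne\theta$,
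$$
\mathbb P(\ell(\theta,Z)\in I,\ v\cdot\nabla\ell(\theta,Z)\in I')\le B|I||I'|^\beta,
$$
$$
\mathbb P(\ell(\theta,Z)\in I,\ \ell(\theta',Z)\in I')\le B|I|\big(|I'|/\|\theta-\theta'\|\big)^\beta.
$$

**Assumption 3 (Full rank).** The variable $Z$ has a bounded density on a compact subset $\mathcal Z$ of a Euclidean space. The loss is $C^3$ near $\Theta\times\mathcal Z$, and $z\mapsto(\ell,\nabla\ell)$ has rank $d+1$ on $\mathcal Z$.

**Assumption 4 (Flat examples).** The law of $(\ell,\nabla\ell)$ dominates $1/B$ times Lebesgue measure on $\{(y,g):|y-L(\theta)|\le1/B,\ \|g\|\le1/B\}$.

All four assumptions hold for the linear score $\ell=U+\theta\cdot X$ on a small ball about zero, with $X$ uniform on an off-center ball whose interior contains zero. In the band, $X$ is independent of $\ell$, and $L(\theta)=1-\alpha+\theta\cdot\mathbb EX$. For FPS we have the following.

**Proposition 1 (FPS scores).** *Suppose that, given each possible rank $o$, the vector $(s_1,\dots,s_o)$ has a smooth density with compact support in $\{1>s_1>\dots>s_o>0\}$. Suppose that $E_\theta(Z)$ has positive density at its $(1-\alpha)$-quantile for every $\theta\in\Theta$. Then Assumptions 1 and 2 hold. If $o$ is a constant exceeding $2M+1$, Assumption 3 also holds.*

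## 5 Theoretical results

This section states the results, and Appendix A proves them. Let $\varphi$ solve $\dot\varphi=-\nabla L(\varphi)$ with $\varphi(0)=\theta_0$. For a horizon $H$, put $T=\lfloor H/\gamma\rfloor$. The algorithm *tracks on $[0,H]$* if, for some $c>0$,
$$
\mathbb P\Big(\max_{t\le T}\|\theta_t-\varphi(\gamma t)\|>n^{-c}\Big)=O(n^{-c}).
$$

**Theorem 1 (Tracking).** *Suppose that Assumptions 1–3 hold and $\nabla L(\theta_0)\ne0$. There is $H>0$ such that the algorithm with $\gamma=n^{-a}$ tracks on $[0,H]$ for every*
$$0<a<1-\frac1{d+1}.$$

For the converse, choose $\mu\ge0$ so that $\ell(\theta,z)-\mu\|\theta\|^2/2$ is concave in $\theta$ for every $z$. The value $\mu=B$ always works, and $\mu=0$ works for linear scores.

**Theorem 2 (Stalling).** *Suppose that Assumptions 1 and 4 hold, and let $\gamma=n^{-a}$ with*
$$1-\frac1{(d+1)^2}<a<1.$$
*Then for every $H>0$,*
$$
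L(\theta_0)-\min_{t\le T}L(\theta_t)\le\tfrac12\mu B^2H^2+o_{\mathbb P}(1).
$$

The flow lowers $L$ by $H\|\nabla L(\theta_0)\|^2+O(H^2)$. Theorem 2 therefore rules out tracking on every interval when $\nabla L(\theta_0)\ne0$. For linear scores, it shows that the algorithm makes no progress on any fixed horizon.

Let $a^\star$ be the supremum of the exponents $a\in(0,1)$ that track on some interval. Under all four assumptions, and when $\nabla L(\theta_0)\ne0$, the two theorems give
$$
1-\frac1{d+1}\;\le\;a^\star\;\le\;1-\frac1{(d+1)^2}.
$$

Assumption 3 fails for FPS when labels of low rank occur, and we have not verified Assumption 4 for FPS. The next theorem needs neither, so it covers every distribution in Proposition 1.

**Theorem 3 (Both regimes under weak assumptions).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $\gamma=n^{-a}$ with $0<a<\beta/10$, the algorithm tracks on every $[0,H]$ on which $\varphi$ stays in the interior of $\Theta$.*

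*(b) There is $c>0$ with the following property. If $\|\nabla L(\theta_0)\|\le c$ and $n$ is large, then with probability at least $c$, for every $\gamma\le c/n$ and every $t$,*
$$\|\theta_t-\theta_0\|\le1/n\qquad\text{and}\qquad\|g_t\|\ge c.$$

By part (a), if the flow converges to an interior stationary point, a long enough horizon brings the algorithm arbitrarily close to that point. The stationarity theorem of the FPS paper concludes that $\liminf_t\|g_t\|=0$ for small steps. By part (b), its assumption on recalibration fails with positive probability in the present setting.

**Corollary 1 (Data reuse).** *In Theorem 1 or Theorem 3(a), calibrate the final score on the same $n$ points. For an independent test point $Z$ and some $c>0$,*
$$\mathbb P\big(\ell(\theta_T,Z)\le L_n(\theta_T)\big)=1-\alpha+O(n^{-1/2-c}).$$

## 6 Conclusion and Future Work

Descent through a fixed calibration quantile succeeds because its steps reshuffle the sample, and it fails when the steps are too small. We have located the critical exponent between $1-1/(d+1)$ and $1-1/(d+1)^2$. Its exact value remains open. So does the extension of Theorem 1 to all bounded horizons: its horizon is independent of $n$ and $a$, but may be short. Our results do not cover momentum or growing dimension.

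## References

Anonymous. Efficient conformal prediction with order-preserving predictions for classifiers. Manuscript under review.

D. Bertsimas and R. Mazumder. Least quantile regression via modern optimization. *Annals of Statistics*, 2014.

A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 1999.

L. J. Hong. Estimating quantile sensitivities. *Operations Research*, 2009.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*, 2020.

N. Krivulin. An analysis of the least median of squares regression problem. arXiv:1210.4963, 2012.

S. Noorani, O. Romero, N. Dal Fabbro, H. Hassani and G. Pappas. Conformal risk minimization with variance reduction. arXiv:2411.01696, 2024.

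V. A. Pliss. On a conjecture of Smale. *Differentsial'nye Uravneniya*, 1972.

Y. Romano, M. Sesia and E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.

Y. Shi, H. Shahrokhi, X. Jia, X. Chen, J. R. Doppa and Y. Yan. Direct prediction set minimization via bilevel conformal classifier training. *ICML*, 2025.

D. Stutz, K. Dvijotham, A. T. Cemgil and A. Doucet. Learning optimal conformal classifiers. *ICLR*, 2022.

V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

H. Zeng, K. Liu, B. Jing and H. Wei. Parametric scaling law of tuning bias in conformal prediction. *ICML*, 2025.

# Appendix

## A Proofs

Throughout, $n$ is large and constants do not depend on $n$. Put $\Lambda=\lceil\log^2n\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. All counts below are polynomially bounded, so such failures are negligible in expectations too.

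The functions $\ell_i,L_n,L$ are $B$-Lipschitz, and $\ell(\theta,Z)$ has density at most $B$. The *inner band* is $\{y:|y-L(\theta)|\le1/(2B)\}$.

### A.1 Uniform estimates

Write $e=L_n-L$, $F_\theta(b)=\mathbb P(\ell(\theta,Z)\le L(\theta)+b)$ and $\operatorname{cov}(\theta)=F_\theta(e(\theta))$.

**Lemma 1.** *Under Assumption 1, for any rank $k=(1-\alpha)n+O(1)$, the following hold w.o.p. They are uniform over $\theta,\theta'$ and intervals $I$ in the inner band at $\theta$, with $\mathcal I=\{i:\ell_i(\theta)\in I\}$.*

*(a) $cn|I|-C\Lambda\le|\mathcal I|\le C(n|I|+\Lambda)$.*

*(b) $\big\|\sum_{i\in\mathcal I}(\nabla\ell_i(\theta)-\nabla L(\theta))\big\|\lesssim n|I|\sup_{y\in I}|y-L(\theta)|+\sqrt{n|I|\Lambda}+\Lambda$.*

*(c) $|e(\theta)|\lesssim\sqrt{\Lambda/n}$, and*
$$
|e(\theta)-e(\theta')|+|\operatorname{cov}(\theta)-\operatorname{cov}(\theta')|\lesssim\omega:=\sqrt{\Lambda\|\theta-\theta'\|/n}+\Lambda/n.
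$$

*(d) Under Assumption 2, the number of sample points in either of its two events is at most $C(np+\Lambda)$, where $p$ is the stated probability bound. Here $|I'|\ge1/n$, and $\|\theta-\theta'\|\ge1/n$ for the second event.*

*Proof.* Apply Bernstein's inequality on an $n^{-3}$-net of the parameters, directions and interval endpoints. Moving off the net shifts the endpoints by $O(n^{-3})$, and strips of that width about the endpoints of $I$ hold $O(\Lambda)$ points. This proves (a), (b), (d) and the first bound in (c).

For a smooth monotone function $\chi$,
$$\nabla\,\mathbb E\chi(\ell-L)=\mathbb E[\chi'(\ell-L)(\nabla\ell-\nabla L)].$$
Letting $\chi$ approach an indicator gives $|F_\theta(b)-F_{\theta'}(b)|\le B^2|b|\,\|\theta-\theta'\|$ for $|b|\le1/(2B)$. The events defining these two probabilities have a symmetric difference of probability $O(\|\theta-\theta'\|)$. Bernstein's inequality and the same net then bound the difference of their empirical probabilities by $C\omega$, uniformly for $|b|\lesssim\sqrt{\Lambda/n}$.

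Take $b=e(\theta)$. The number of values $\ell_i(\theta')$ at most $L(\theta')+e(\theta)$ is $k+O(n\omega)$. By (a), $|e(\theta)-e(\theta')|\lesssim\omega$. The bound on $\operatorname{cov}$ follows from the estimate for $F$ and the density bound. ∎

### A.2 Randomness that the algorithm has not used

Fix $\nu\in(0,1)$ and put
$$N=n^\nu,\qquad h=N/n,\qquad w=\Lambda\sqrt N/n.$$
For the analysis only, let $V_i=U_i+h\zeta_i$ with independent $\zeta_i$ uniform on $[-\frac12,\frac12]$. Let $\bar U_i$ be a conditionally independent copy of $U_i$ given $(W_i,V_i)$. Let $\mathcal F_0$ be generated by all $(W_i,V_i,\bar U_i)$. Given $\mathcal F_0$, the $U_i$ are independent and uniform on $[V_i-h/2,V_i+h/2]\cap[0,1]$.

The pairs $(W_i,\bar U_i)$ form another i.i.d. sample, with losses $\bar\ell_i$ and $k$th order statistic $\bar L$. We always have $|\ell_i-\bar\ell_i|\le Bh$ and $|L_n-\bar L|\le Bh$.

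Call $i$ *undecided* at $(\theta,y)$ if each of $\ell_i(\theta)<y$ and $\ell_i(\theta)>y$ has probability at least $1/4$ given $\mathcal F_0$. For a small $c_0>0$ depending only on $B$, let $\mathcal E$ be the event that:

- both samples satisfy Lemma 1;
- $\sup_\Theta|L_n-\bar L|\le w$;
- at least $2c_0N$ indices are undecided at every $(\theta,y)$ with $y$ in the inner band.

This event holds w.o.p. For the second item, the difference between the two samples' counts below any $y$ is a centered sum with variance $O(N)$. Bernstein's inequality, a net and Lemma 1(a) give the bound. For the third item, $i$ is undecided if $1/B\le U_i\le1-1/B$, $|\zeta_i|\le1/8$ and $|\ell_i(\theta)-y|\le h/(8B)$. This has probability at least $ch$, so Chernoff's bound and a net suffice.

Define
$$
\mathcal A(\theta)=\{i:|\bar\ell_i(\theta)-\bar L(\theta)|\le3Bh\},\qquad
\mathcal Y(\theta)=\{y:|y-\bar L(\theta)|\le2Bh\}.
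$$
Each index outside $\mathcal A(\theta)$ lies on a side of $L_n(\theta)$ that $\mathcal F_0$ determines. Step $t$ can therefore be computed by *reading* only the $U_i$ with $i\in\mathcal A(\theta_t)$.

Let $\mathcal F_t$ add to $\mathcal F_0$ all values read before step $t$. By induction, $\theta_t$ is $\mathcal F_t$-measurable, and the unread $U_i$ keep their independent conditional laws.

Call time $t$ *fresh* if $\mathbb P(\mathcal E^c\mid\mathcal F_t)\le1/n$ and, for every $y\in\mathcal Y(\theta_t)$, at least $c_0N$ unread indices are undecided at $(\theta_t,y)$. By Doob's maximal inequality, w.o.p. the first condition holds at all times.

**Lemma 2.** *(a) At a fresh time, $\|\mathbb E[g_t\mid\mathcal F_t]-\nabla L(\theta_t)\|\lesssim\Lambda N^{-1/10}$.*

*(b) Fix $p$. For any indices $i_1,\dots,i_p$, repetitions allowed, and any event $A$ determined by $\mathcal F_t$ and $Z_{i_1},\dots,Z_{i_p}$,*
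$$
\mathbb P\big(A;\ t+l-1\text{ is fresh and }\iota_{t+l-1}=i_l\text{ for all }l\le p\big)\lesssim N^{-p/2}\,\mathbb P(A).
$$

*Proof.* A sum of independent Bernoulli variables with variance $v$ has characteristic function bounded in modulus by $e^{-2vx^2/\pi^2}$ for $|x|\le\pi$. If $v\ge cN$, Fourier inversion shows that its mass function $P$ satisfies
$$
P(r)\lesssim N^{-1/2},\qquad |P(r+j)+P(r-j)-2P(r)|\lesssim j^2N^{-3/2}.\tag{2}
$$
At a fresh time, condition also on a bounded number of sample points, including $Z_i$. If $\ell_i(\theta_t)\in\mathcal Y(\theta_t)$, the number of points ranked below $i$ is such a sum, because $c_0N-O(1)$ undecided indices remain.

For (b), reveal $Z_{i_1},\dots,Z_{i_p}$ in advance. The witness always has its value in $\mathcal Y$. Applying the first bound in (2) at each of the $p$ steps proves the claim.

For (a), let $J=\lfloor N^{1/5}\rfloor$ and $\xi_i=\nabla\ell_i(\theta_t)-\nabla L(\theta_t)$. Let $b_j$ be the conditional mean, given $\mathcal F_t$, of $\xi_i$ at the index of rank $k+j$. Since $\mathbb P(\mathcal E\mid\mathcal F_t)>0$, the copy sample satisfies Lemma 1. Hence $|\mathcal A(\theta_t)|\lesssim N$, and the values of ranks $k-J,\dots,k+J$ necessarily lie in $\mathcal Y(\theta_t)$. For $|j|\le J$,
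$$
b_j=\sum_{i\in\mathcal A(\theta_t)}\mathbb E\big[\xi_i\,\mathbf 1\{\ell_i(\theta_t)\in\mathcal Y(\theta_t)\}\,P_i(k+j-1)\mid\mathcal F_t\big],
$$
where $P_i$ is the mass function above, given $\mathcal F_t$ and $Z_i$.

By (2), $\|b_j+b_{-j}-2b_0\|\lesssim j^2N^{-1/2}$. So $b_0$ is within $CJ^2N^{-1/2}$ of the average of the $b_j$ over $|j|\le J$. On $\mathcal E$, Lemma 1(a)–(c) bounds the average of $\xi_i$ over these ranks by $C\sqrt{\Lambda/J}$. The complement contributes $O(1/n)$. Adding the bounds proves (a). ∎

### A.3 Counting possible itineraries

This subsection uses Assumption 3. Let $\gamma=n^{-a}$ with $0<a<1$, and fix an integer $m$ and the exponent $\nu$ so that
$$N^{m/2}=(n\gamma)^d.\tag{3}$$
Let $\varrho\ge1/n$. Let $\mathcal G$ be a maximal $1/n$-separated subset of a closed ball in the interior of $\Theta$.

A *word* $(i_1,\dots,i_p)$ started at $\vartheta_0$ defines a path by $\vartheta_l=\vartheta_{l-1}-\gamma\nabla\ell_{i_l}(\vartheta_{l-1})$. The word is *$b$-close* to a function $y(\cdot)$ if $|\ell_{i_l}(\vartheta_{l-1})-y(\vartheta_{l-1})|\le b$ for all $l$. It is *admissible* if it is $3w$-close to $L_n$.

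On $\mathcal E$, a word of bounded length that is $w$-close to $\bar L$ is admissible from any starting point within $1/n$ of its own. This change of starting point moves its path by at most $2/n$.

Define two counts.

- $X(\theta,\theta')$ is the number of admissible words of length $m$ from $\theta$ that end within $4/n$ of $\theta'$.
- $Q_j(\theta,i)$ is the number of admissible words of length $j$ from $\theta$ that contain $i$ and end within $2\varrho$ of $\theta$.

Write $Z_{-i}$ for the sample without $Z_i$.

**Lemma 3.** *For every $\delta>0$, w.o.p., for all $\theta,\theta'\in\mathcal G$, all $i$ and all $j\le m$,*
$$
X(\theta,\theta')\le n^\delta,\qquad
\mathbb E[Q_j(\theta,i)\mid Z_{-i}]\le n^{\delta-1}(nw)^j(\varrho/\gamma)^d.
$$

*Proof.* **Step 1 (One word).** Fix a function $y$, a starting point and a target ball of radius $r$. Consider a word of length at most $m$ in which $q\ge1$ distinct letters are independent random points and the other letters are fixed. We claim that
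$$
\mathbb P(\text{the word is $4w$-close to $y$ and ends in the target})\lesssim w^q(r/\gamma)^d.\tag{4}
$$

Reveal the random letters in order of first appearance. The location at which a letter first appears is already determined, so closeness there has probability $O(w)$.

Let $z$ be the last letter revealed. Suppose that it first appears at $\vartheta$ and occurs $u\ge1$ times. The endpoint has the form
$$\vartheta-\gamma u\{\nabla\ell(\vartheta,z)+\psi(z)\}.$$
Here $D_z\psi=O(\gamma)$, because all later locations have $z$-derivative $O(\gamma)$.

By Assumption 3 and compactness, finitely many boxes cover $\Theta\times\mathcal Z$, and on each of them $(\ell,\nabla\ell)$ is uniformly bi-Lipschitz in some $d+1$ coordinates of $z$. Adding $(0,\psi)$ preserves this property. Thus $(\ell,\nabla\ell+\psi)$ has a bounded density, and the last letter contributes $O(w(r/\gamma)^d)$. This proves (4).

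**Step 2 (Moments of $X$).** Fix an integer $\kappa$ and expand $X^\kappa$ as a sum over $\kappa$-tuples of words. For a given tuple, let $L'$ be the $k$th order statistic of the points that appear in none of its words. By Lemma 1(a), $\sup|L'-L_n|\le w$ w.o.p. Admissibility may therefore be replaced by $4w$-closeness to $L'$, which is independent of the letters.

Condition on $L'$ and treat the words in turn. A word with $q\ge1$ new indices has $O(n^q)$ choices, and (4) applies to it. A word with no new index has $O(1)$ choices. By (3),
$$
\mathbb EX^\kappa\le C_\kappa\big(1+(nw)^m(n\gamma)^{-d}\big)^\kappa\le C'_\kappa\Lambda^{m\kappa}.
$$

**Step 3 (Moments of $Q_j$).** Write $\mathbb E[Q_j\mid Z_{-i}]^\kappa$ as the conditional mean of a product of $\kappa$ counts, each using its own independent copy of $Z_i$. Repeat Step 2. Every word now has $q\ge1$ new letters, one of which is its copy of $Z_i$, so it has $O(n^{q-1})$ choices. The $\kappa$th moment is therefore at most
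$$C_\kappa\big(n^{-1}(nw)^j(\varrho/\gamma)^d\big)^\kappa.$$
Since $\kappa$ is arbitrary, Markov's inequality and a union bound prove both claims. ∎

### A.4 Proofs of Theorems 1 and 3(a)

We will choose a radius $\varrho$ with $h\ll\varrho\ll\gamma$. A *return* occurs at time $t$ if $\|\theta_t-\theta_s\|<\varrho$ for some $s<t$. Let $3r_0$ be the distance from $\varphi([0,H])$ to the boundary of $\Theta$, and take $\mathcal G$ in the set of points at distance at least $r_0$ from that boundary.

Let $\tau$ be the first time $t$ at which one of the following holds:

- $t=T$;
- $\|\theta_t-\varphi(\gamma t)\|>r_0$;
- a return occurs;
- $t$ is not fresh.

This is a stopping time, and every step before it is taken.

**Step 1 (Tracking up to $\tau$).** By Lemma 2(a) and Azuma's inequality, w.o.p., for all $s<t\le\tau$,
$$
\Big\|\sum_{l=s}^{t-1}(g_l-\nabla L(\theta_l))\Big\|\lesssim\sqrt{\Lambda(t-s)}+(t-s)\Lambda N^{-1/10}.\tag{5}
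$$
The discrete Gronwall inequality gives
$$\max_{t\le\tau}\|\theta_t-\varphi(\gamma t)\|\lesssim\Lambda(\sqrt\gamma+N^{-1/10}).$$
It remains to show that $\tau=T$ with probability $1-O(n^{-c})$.

Indices undecided at $(\theta,y)$ with $y\in\mathcal Y(\theta)$ belong to $\mathcal A(\theta)$. It therefore suffices to prove two claims:

- **(F)** W.o.p., if there is no return at $\tau$, at most $c_0N$ indices of $\mathcal A(\theta_\tau)$ have been read.
- **(R)** A return at $\tau$ has probability $O(n^{-c})$.

We will use two estimates. On $\mathcal E$, Lemma 1(d) gives
$$
|\mathcal A(\theta)\cap\mathcal A(\theta')|\lesssim N(h/\varrho)^\beta+\Lambda\qquad\text{if }\|\theta-\theta'\|\ge\varrho.\tag{6}
$$
It also shows that $O(nw(\varrho/\gamma)^\beta+\Lambda)$ indices are $w$-close to $\bar L$ at $\theta_{t-1}$ and lead to within $\varrho$ of $\theta_s$. Summing Lemma 2(b) with $p=1$ over the indices gives, for $s<t$,
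$$
\mathbb P(t\le\tau,\ \|\theta_t-\theta_s\|<\varrho)\lesssim\Lambda\big((\varrho/\gamma)^\beta+N^{-1/2}\big).\tag{7}
$$

**Step 2 (Theorem 3(a)).** Take $\nu=5a$ and $\varrho=\gamma n^{-3a/\beta}$. Summing (7) over at most $T^2$ pairs proves (R). Since $a<\beta/10$,
$$T(h/\varrho)^\beta\lesssim n^{4a+6a\beta-\beta}\to0,\qquad T\Lambda=o(N).$$
Summing (6) over the past proves (F). This establishes Theorem 3(a).

For Theorem 1, put $\nu=2d(1-a)/m$, so that (3) holds, and put $\varrho=Nh$. Since $a<d/(d+1)$, we can fix $m$ so large that $d(1-a-2\nu)>a$. Then
$$T(\varrho/\gamma)^d\le n^{-c_1}\qquad\text{for some }c_1>0.\tag{8}$$

**Step 3 (The distant past).** Put $G=\nabla L(\theta_0)$. All iterates lie within $BH$ of $\theta_0$. By (5), for $s+\Lambda^2\le l\le\tau$,
$$\theta_s-\theta_l=\gamma(l-s)\{G+O(H)+o(1)\}.\tag{9}$$
Taylor's formula and Lemma 1(c) then give, for every index $i$,
$$
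(\ell_i-L_n)(\theta_s)-(\ell_i-L_n)(\theta_l)
=\gamma(l-s)\big\{(\nabla\ell_i(\theta_l)-G)\cdot G+O(H)+o(1)\big\}.\tag{10}
$$
We used $n\gamma\gg\Lambda$ to absorb the increment of $e$. The constants in $O(H)$ depend only on $B$.

Suppose that $i\in\mathcal A(\theta_\tau)$ was read at a time $s\le\tau-\Lambda^2$. With $l=\tau$, the left side of (10) is $O(h)=o(\gamma)$. Hence $|(\nabla\ell_i(\theta_\tau)-G)\cdot G|\lesssim H$. By Lemma 1(d), there are at most $C(H/\|G\|)^\beta N+C\Lambda$ such indices. This is below $c_0N/2$ for a small $H$ that does not depend on $a$.

If there is no return at $\tau$, then by (6) the last $\Lambda^2$ steps read only $o(N)$ indices of $\mathcal A(\theta_\tau)$. This proves (F).

For small $H$, (9) also shows that every return from $t$ to $s$ has $t-s<\Lambda^2$. Put $R=2\Lambda^2$. By (7), returns before time $R$ have total probability $O(n^{-c})$. We now fix $t\ge R$ and $\delta>0$.

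**Step 4 (Returns after at least $m$ steps).** Fix $s\le t-m$. For a word $\mathbf i$ of length $m$, let $A_{\mathbf i}$ be the event that $t-m<\tau$ and that the word, started at $\theta_{t-m}$, is $w$-close to $\bar L$ and ends within $\varrho$ of $\theta_s$.

This event is determined by $\mathcal F_{t-m}$ and the points in the word. On $\mathcal E$, a return from $t\le\tau$ to $s$ forces $A_{\mathbf i}$ for the actual word of witnesses.

Cover the target ball by $O((n\varrho)^d)$ grid cells. By Lemma 3, w.o.p. only $O(n^\delta(n\varrho)^d)$ of the events $A_{\mathbf i}$ occur. Lemma 2(b) and (3) bound the return probability by
$$CN^{-m/2}n^\delta(n\varrho)^d=Cn^\delta(\varrho/\gamma)^d.$$

**Step 5 (Short cycles).** Suppose that $t\le\tau$ and $\|\theta_t-\theta_{t-j}\|<\varrho$ with $j<m$. The last $j$ gradients sum to $o(1)$, so one of them satisfies $g_l\cdot G\le o(1)$. Apply (10) to its witness $i=\iota_l$. For small $H$,
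$$\ell_i(\theta_s)<L_n(\theta_s)\qquad\text{for all }s\le t-R.\tag{11}$$
Let $\theta^{(i)}$ be the run on $Z_{-i}$ with rank $k-1$. Property (11) implies $\theta_{t-R}=\theta^{(i)}_{t-R}$. Thus the approximate location of the cycle is determined without $Z_i$.

Put $t'=t-m-j$. For a word $\mathbf i$ of length $m+j$, let $A_{\mathbf i}$ be the event that $t'<\tau$ and the word, started at $\theta_{t'}$, has these properties:

- it is $w$-close to $\bar L$;
- its last $j$ steps have total displacement less than $\varrho$;
- one of its last $j$ letters satisfies (11).

This event is determined by $\mathcal F_{t'}$ and the points in the word. Outside a negligible event, a short cycle forces $A_{\mathbf i}$ for the actual word of witnesses.

Round the location after $m$ letters to a point $\theta\in\mathcal G$. By the bound on $X$, at most $n^\delta$ prefixes lead to each $\theta$. Hence, w.o.p.,
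$$
\sum_{\mathbf i}\mathbf 1_{A_{\mathbf i}}\le n^\delta\sum_{i=1}^n\ \sum_{\theta\in\mathcal G:\ \|\theta-\theta^{(i)}_{t-R}\|\le2BR\gamma}Q_j(\theta,i).
$$
The inner sum has $O((nR\gamma)^d)$ terms, and its range is determined by $Z_{-i}$. Conditioning on $Z_{-i}$ and using Lemma 3 gives
$$\sum_{\mathbf i}\mathbb P(A_{\mathbf i})\lesssim n^{2\delta}(nR\gamma)^d(nw)^j(\varrho/\gamma)^d.$$
Lemma 2(b) multiplies this by $O(N^{-(m+j)/2})=O((n\gamma)^{-d}N^{-j/2})$. Since $nw=\Lambda\sqrt N$, the cycle has probability $O(n^{3\delta}(\varrho/\gamma)^d)$.

Finally, sum Steps 4 and 5 over at most $T\Lambda^2$ pairs of times. By (8), taking $\delta<c_1/4$ proves (R), and with it Theorem 1. ∎

### A.5 Proofs of Theorems 2 and 3(b)

**Lemma 4 (Traps).** *Suppose that at $\theta^*$ the losses $f_1,\dots,f_p$ occupy ranks $k-p+1,\dots,k$, and all other losses are more than $2Br$ away from them. Suppose that their values at $\theta^*$ differ by at most $\varepsilon r/8$, and that*
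$$\max_j\nabla f_j(\theta^*)\cdot v\ge\varepsilon\|v\|\qquad\text{for all }v.$$
*Let $\Gamma$ bound their gradients within distance $r$ of $\theta^*$. If $Br\le\varepsilon/8$ and $\gamma\Gamma^2\le\varepsilon r/2$, a run that reaches $\theta^*$ stays within distance $r$ of it forever.*

*Proof.* Throughout the ball of radius $r$, the witness is a maximal $f_j$. Put $v=\theta-\theta^*$. Since $\varepsilon\le\Gamma$, a step has length at most $r/2$. This settles the case $\|v\|\le r/2$.

If $r/2\le\|v\|\le r$ and $f_j$ is maximal at $\theta$, two applications of Taylor's formula give
$$
\nabla f_j(\theta)\cdot v\ge f_j(\theta)-f_j(\theta^*)-\tfrac B2r^2\ge\varepsilon\|v\|-\tfrac{\varepsilon r}8-Br^2\ge\tfrac{\varepsilon r}4.
$$
Hence $\|v-\gamma\nabla f_j(\theta)\|^2\le\|v\|^2-\gamma\varepsilon r/2+\gamma^2\Gamma^2\le\|v\|^2$. ∎

*Proof of Theorem 2.* **Step 1 (Descent requires records).** Fix $\eta\in(0,1)$. Put $v=\mu B^2H/2+\eta$ and $D_t=L_n(\theta_t)+v\gamma t$. Call $t\in\{1,\dots,T\}$ a *record* if $D_t\le\min_{s<t}D_s-3/n$. One step lowers $D_t$ by at most $B^2\gamma$, so
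$$
L_n(\theta_0)-\min_{t\le T}L_n(\theta_t)\le vH+B^2\gamma\,\#\{\text{records}\}+3T/n.\tag{12}
$$
Since $T/n\to0$, $\sup|L_n-L|\to0$ in probability, and $\eta$ is arbitrary, it suffices to show that there are $o_{\mathbb P}(1/\gamma)$ records.

Suppose that $t$ is a record and that $z$ satisfies
$$\ell(\theta_t,z)\le L_n(\theta_t)+2/n,\qquad\|\nabla\ell(\theta_t,z)\|\le\eta/B.\tag{13}$$
For $s<t$ we have $\|\theta_s-\theta_t\|\le B\gamma(t-s)$. The definition of $\mu$ therefore gives
$$\ell(\theta_s,z)\le L_n(\theta_t)+2/n+v\gamma(t-s)<L_n(\theta_s).$$
So adding $p$ points that satisfy (13), and raising the rank from $k$ to $k+p$, leaves $\theta_0,\dots,\theta_t$ unchanged.

**Step 2 (Finding a gap).** Fix a small $\delta>0$ and put $r=n^{-1-\delta}$. At a given $\theta$, an interval of length $2r\log n$ contains at least $J$ losses with probability at most $(2Bn^{-\delta}\log n)^J$. Take a union bound over a polynomial net. For a large constant $J$, with probability tending to one, no interval of length $r\log n$ in any band contains $J$ losses.

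At a record $t$, let $y_j$ be the value of rank $k+j$. Say that the record has *type* $j\le J$ if $y_0$ lies in the inner band and $j\ge0$ is the first index with $y_{j+1}-y_j\ge10Br$. With probability tending to one, every record has a type.

**Step 3 (Inserting a trap).** Fix $j\le J$. Put $p=d+1+j$ and $\varepsilon=r/(32d^2\gamma)$, which tends to zero. Let $u_0,\dots,u_d$ be the unit vertices of a regular simplex, so that $\max_lu_l\cdot x\ge\|x\|/d$ for all $x$.

Draw $p$ additional independent points. Let $A_t$ be the event that $t$ is a record of type $j$ for the original run, and that the new points satisfy the following at $\theta_t$.

- The first has value $b\in[y_j+4Br,\,y_j+5Br]$, and the next $d$ have values in $[b,\,b+\varepsilon r/8]$.
- The gradients of these $d+1$ points are within $\varepsilon$ of $2d\varepsilon u_0,\dots,2d\varepsilon u_d$, respectively.
- The other $j$ points have values in $[y_0+1/n,\,y_0+2/n]$ and gradient norms at most $\eta/B$.

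By Assumption 4,
$$
\mathbb P(A_t)\gtrsim r(\varepsilon r)^d\,\varepsilon^{d(d+1)}\,n^{-j}\;\mathbb P(t\text{ is a record of type }j).\tag{14}
$$

On $A_t$, all new points satisfy (13), so the enlarged run with rank $k+p$ reaches $\theta_t$. There the first $d+1$ new points occupy ranks $k+j+1,\dots,k+p$. Lemma 4 applies with $\Gamma=4d\varepsilon$, so the enlarged run stays within $r$ of $\theta_t$ forever.

**Step 4 (Counting traps).** The events $A_t$ are disjoint. Indeed, the enlarged objective at time $t$ exceeds the original one on $A_t$, and equals it on $A_{t'}$ for $t'>t$.

On their union, all $p$ new points have losses within $3/n$ of the enlarged objective at time $T$. By Lemma 1(a), w.o.p. only $O(\Lambda)$ points have this property. The enlarged run is invariant under permutations of its $n+p$ points. Exchangeability therefore gives
$$\sum_t\mathbb P(A_t)\lesssim(\Lambda/n)^p.$$
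Combining this with (14),
$$
\gamma\,\mathbb E\,\#\{\text{records of type }j\}\lesssim\Lambda^p\,\gamma\,n^{\delta(d+1)}\,(n^{1+\delta}\gamma)^{d(d+2)}.
$$
At $\delta=0$, the exponent of $n$ is $d(d+2)-a(d+1)^2<0$. So the bound tends to zero for small $\delta$. Sum over $j\le J$ and use (12). ∎

*Proof of Theorem 3(b).* Condition on $\ell(\theta_0,Z)\in I$, where $I$ is an interval within $o(1)$ of $L(\theta_0)$. For a unit vector $v$, put $Y=v\cdot\nabla\ell(\theta_0,Z)$. Assumptions 1 and 2 give $\mathbb P(|Y|\ge c_2)\ge1/2$ for a constant $c_2>0$.

If $\|\nabla L(\theta_0)\|\le c_2/8$, then $|\mathbb EY|\le c_2/4$, and hence $\mathbb EY^+\ge c_2/8$. With $\varepsilon=c_2/32$, it follows that $\mathbb P(Y\ge2\varepsilon)\ge2\varepsilon/B$.

Let $v_1,\dots,v_p$ be an $\varepsilon/B$-net of the unit sphere. Set aside $p$ indices, and let $y$ be the $(k-p)$th smallest remaining loss at $\theta_0$. With probability bounded below, $|y-L(\theta_0)|\le n^{-1/3}$ and the next remaining loss exceeds $y+10B/n$. This is because, given such a $y$, the higher points are independent with bounded density.

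Given the remaining points, with probability at least $cn^{-p}$ the $l$th point set aside satisfies
$$\ell\in\big[y+5B/n,\ y+5B/n+\varepsilon/(8n)\big],\qquad v_l\cdot\nabla\ell\ge2\varepsilon$$
for every $l$. These points then occupy ranks $k-p+1,\dots,k$. The events for the $\binom np$ choices of indices are therefore disjoint, and their union has probability bounded below.

On this union, Lemma 4 applies with $r=1/n$ and $\Gamma=B$ to every $\gamma\le\varepsilon/(2B^2n)$. Every witness gradient in the ball has norm at least $2\varepsilon-B/n$. ∎

### A.6 Proof of Corollary 1

The coverage equals $\mathbb E\operatorname{cov}(\theta_T)$. The parameter $\varphi(H)$ is deterministic, so $\mathbb E\operatorname{cov}(\varphi(H))=k/(n+1)$. By Lemma 1(c), the difference is at most
$$C\sqrt{\Lambda/n}\;\mathbb E\|\theta_T-\varphi(H)\|^{1/2}+C\Lambda/n.$$
Tracking and the boundedness of $\Theta$ make this $O(n^{-1/2-c})$. ∎

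### A.7 Proof of Proposition 1

The function $\Phi$ is smooth, and $\partial_q\Phi$ is bounded below on compact sets. Composition with $\Phi$ therefore preserves Assumptions 1–3, so it suffices to check them for $E_\theta$. Put $S_j=\sum_{l\le j}f_\theta(s_l)$, and let $F(\theta,y)=\mathbb P(E_\theta\le y)$.

**Step 1 (Regularity).** The derivative $\partial_uE_\theta=f_\theta(s_o)$ is bounded above and below, and
$$F(\theta,y)=\mathbb E\,\frac{(y-S_{o-1})^+-(y-S_o)^+}{f_\theta(s_o)}.$$
In each term containing $S_j$ with $j\ge1$, use $S_j-y$ as an integration variable in place of $s_1$. This shows that $F$ is smooth for $y>0$.

The quantile is then smooth by the implicit function theorem. Near the quantile, $\mathbb E[\nabla E_\theta\mid E_\theta=y]=-\nabla F/\partial_yF$ is smooth, and at the quantile it equals the quantile's gradient. The part of the density coming from $U\notin[1/B,1-1/B]$ is $O(1/B)$, because it requires $S_{o-1}$ or $S_o$ to lie within $O(1/B)$ of $y$. Assumption 1 follows for large $B$.

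**Step 2 (Reshuffling).** Given $E_\theta=y$ near the quantile, the probability vector has a bounded density on each rank component. For a unit vector $v$, put $\chi=(f_{\theta+tv}-f_\theta)/t$, interpreted as a derivative at $t=0$. Then
$$
\frac{E_{\theta+tv}-y}{t}=D(s):=\sum_{j<o}\chi(s_j)+(y-S_{o-1})\frac{\chi(s_o)}{f_\theta(s_o)}.
$$
The ratio $\chi'/f_\theta'$ is not constant, so neither is $\chi/f_\theta$. Thus $D$ is a nonconstant analytic function on $(0,1)^o$. At every point, some directional derivative of positive order is nonzero.

By compactness in $(\theta,y,v,t,s)$, there are finitely many neighborhoods, on each of which one such derivative is bounded away from zero. We use the standard sublevel estimate (see Carbery et al., 1999): if a function on an interval has $q$th derivative at least $c$ in absolute value, then the preimage of an interval of length $\epsilon$ has measure at most $C_q(\epsilon/c)^{1/q}$. Applying it along lines proves Assumption 2, with $1/\beta$ the largest order used.

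**Step 3 (Full rank).** Suppose that $o>2M+1$, and take $Z=(s_1,\dots,s_o,U)$. The derivative of $(E_\theta,\nabla E_\theta)$ with respect to $s_j$, for $j\le2M+1$, is
$$f_\theta'(s_j)\,(1,\sin s_j,\cos s_j,\dots,\sin Ms_j,\cos Ms_j).$$
A nonzero trigonometric polynomial of degree $M$ has at most $2M$ zeros in a period. These $2M+1$ vectors are therefore independent, which proves Assumption 3. ∎
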